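\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\def\E{{\rm E}}
\def\F{{\rm F}}
\def\tp{{\sf T}}
\def\eps{\varepsilon}
\def\C{\mathbf{C}}
\def\Chat{\hat{\mathbf{C}}_N}
\def\Id{\mathbf{I}}
\def\G{\mathbf{G}}
\def\Hm{\mathbf{H}}
\def\Sm{\mathbf{S}}
\def\T{\mathbf{T}}
\def\Z{\mathbf{Z}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\w{\mathbf{w}}
\def\p{\mathbf{p}}
\def\one{\mathbf{1}}
\def\bmu{\bm{\mu}}
\def\Sig{\bm{\Sigma}}
\def\Ps{\bm{\Psi}}
\def\Gam{\bm{\Gamma}}

\title{Exact Minimax Frobenius Risk of Covariance Estimation with Data-Dependent Outliers when $N\ll n\ll N^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
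\maketitle

\begin{abstract}
We determine how accurately an $N\times N$ covariance matrix $\C$ can be estimated from $n$ centered Gaussian samples when a fixed fraction $0<\eps<1/2$ of them is replaced by arbitrary, possibly data-dependent, vectors. For $\|\C\|=O(\tr\C/N)$ and $N\ll n\ll N^2$, the minimax mean square Frobenius error is asymptotically $\rho(\eps)(\tr\C)^2/n$, where $\rho(\eps)=(1+\sqrt\eps)/(1-\sqrt\eps)$ for $\eps\le1/4$ and $\rho(\eps)=2(1-\eps)/(1-2\eps)$ for $\eps\ge1/4$. The oracle that discards the outliers has the smaller constant $1/(1-\eps)$, so no estimator matches it. The upper bound requires only $n\ll N^2$ and linearly transformed independent entries with bounded fourth moments. It therefore also holds when $n$ is proportional to $N$. It is attained by an exhaustive search estimator that knows the number of outliers. For $\eps\le1/9$, it is also attained, in probability, by a polynomial-time spectral filter that does not know this number. The transition at $\eps=1/4$ reflects a change in the worst-case contamination: below it the outliers imitate legitimate samples, while above it some of them form a mirror image of a group of legitimate samples.
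\end{abstract}

\section{Introduction}
\label{sec:intro}

Robust statistics began with an exact minimax theorem. For a scalar location parameter and a given fraction of symmetric contamination, Huber \cite{Huber} found the best M-estimator, the worst contamination and the resulting asymptotic variance. For covariance matrices, the M-estimators of Maronna \cite{Maronna} and Tyler \cite{Tyler} became the standard tools, and random matrix theory now describes them precisely when the dimension $N$ grows with the sample size $n$ \cite{CPS}.

Morales-Jimenez, Couillet and McKay \cite{MCM} brought outliers into this description (see also \cite{Auguin}). For deterministic outliers of bounded normalized scatter, they computed the weight that Maronna's estimator gives to each sample, and they compared the result with an oracle that discards the outliers. They also observed that mutually aligned outliers can receive large weights. Their analysis raises the question that Huber asked in dimension one: how close to the oracle can \emph{any} estimator come when the outliers are arbitrary, and what are the worst outliers?

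High-dimensional robust statistics answers this question up to constant factors, in several norms and models \cite{DKKLMS,CGR,AZ,MW,OJN}. For Gaussian data with well-conditioned covariance and a small fraction $\eps$ of outliers, the optimal squared Frobenius error has order $N^2/n+\eps^2$. When $n\ll N^2$ this is also the order for clean data, so the whole effect of the outliers lies in the unspecified constant. Two works are closest to ours. Canonne, Hopkins, Li, Liu and Narayanan \cite{CHLLN} showed that, for testing a mean with fewer samples than dimensions, outliers that depend on the legitimate samples are more harmful than independent ones. Gupta, Hopkins and Price \cite{GHP} found a sharp constant for robust mean estimation with infinitely many samples and $\eps\to0$. We know of no exact minimax constant for covariance estimation in growing dimension with a fixed fraction of data-dependent outliers.

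We find this constant for every $0<\eps<1/2$, for Gaussian data with $N\ll n\ll N^2$ and a covariance matrix $\C$ whose largest eigenvalue is comparable to its mean eigenvalue. The minimax mean square Frobenius error is asymptotically $\rho(\eps)(\tr\C)^2/n$, with
\begin{align}
\label{eq:rho}
\rho(\eps)\triangleq
\begin{cases}
\dfrac{1+\sqrt\eps}{1-\sqrt\eps}, & 0\le\eps\le\frac14,\\[3mm]
\dfrac{2(1-\eps)}{1-2\eps}, & \frac14\le\eps<\frac12.
\end{cases}
\end{align}
For small $\eps$, the relative loss of efficiency is about $2\sqrt\eps$, whereas that of the oracle is $\eps$. Five percent of outliers thus cost as much as discarding $37\%$ of a clean sample.

The upper bound rests on the near orthogonality of the centered outer products of the samples, a property known for light-tailed data \cite{FJ}. This turns estimation into a deterministic enclosing ball problem, as in optimal recovery \cite{MR}. We solve that problem through a graph decomposition of the kind introduced in \cite{NT,Fujishige}. The lower bound is Bayesian, and uses outliers that have exactly the predictive law of new samples but are coupled with the estimation error.

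Section~\ref{sec:model} sets up the model and the estimator, and Section~\ref{sec:main} states the main result. Sections~\ref{sec:moderate} and~\ref{sec:heavy} describe the two branches of \eqref{eq:rho}, and the former gives a polynomial-time estimator for $\eps\le1/9$. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\medskip
\textit{Notations:} We write $\|\cdot\|$ for the Euclidean or spectral norm. Symmetric matrices form a Euclidean space with $\langle\mathbf A,\mathbf B\rangle=\tr\mathbf{AB}$ and norm $\|\cdot\|_\F$, and $\preceq$ is the semidefinite order. The indicator vector of a set $A$ is $\one_A$, the all-ones vector is $\one$, and $r(A)=\sum_{i\in A}r_i$ for any family $(r_i)$. The relation $a\ll b$ means $a/b\to0$.

\section{System Model and Motivation}
\label{sec:model}

The legitimate samples are $\y_i=\C^{1/2}\x_i\in\mathbb R^N$, $i=1,\ldots,n$, with $\C\succeq0$ and $\tau\triangleq\tr\C>0$. A constant $K\ge3$ is fixed throughout.

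\begin{assumption}[Legitimate data]
\label{as:data}
The entries of $\x_1,\ldots,\x_n$ are independent, with zero mean, unit variance and fourth moment at most $K$. Moreover, $\|\C\|\le K\tau/N$.
\end{assumption}

An \emph{adversary} is a possibly randomized rule which, given $\C$ and $\y_1,\ldots,\y_n$, replaces $k$ of the samples by vectors of its choice. We observe the resulting vectors $\tilde\y_1,\ldots,\tilde\y_n$. This is the strong contamination model of \cite{DKKLMS}. In contrast with \cite{MCM}, the outliers obey no norm bound and may depend on the legitimate data.

\begin{assumption}[Growth rate]
\label{as:growth}
We have $N,n\to\infty$, $n/N^2\to0$ and $k/n\to\eps\in[0,1/2)$.
\end{assumption}

The risk of an estimator $\hat\C$ is
\begin{align*}
\mathcal R(\hat\C,\C)\triangleq\sup_{\rm adversaries}\ \frac n{\tau^2}\,\E\|\hat\C-\C\|_\F^2 .
\end{align*}
With this normalization, the sample covariance matrix (SCM) of $n$ clean samples has limiting risk $1$. The oracle of \cite{MCM}, taken here as the SCM of the $n-k$ unreplaced samples, has limiting risk $1/(1-\eps)$. Both facts follow from Lemma~\ref{lem:orth} in Appendix~\ref{app:rmt}.

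That lemma says that the matrices $\y_i\y_i^\tp-\C$ are nearly orthogonal, with norms close to $\tau$. It suggests regarding a matrix as a plausible value of $\C$ if most of the observed outer products have this geometry around it.

\begin{definition}[Explanation]
\label{def:expl}
Let $\p_1,\ldots,\p_n$ be points of a finite dimensional Euclidean space, let $0\le k<n/2$ be an integer and let $s,\Delta\ge0$. An explanation is a pair $(I,\bmu)$, with $I\subset\{1,\ldots,n\}$ and $|I|=n-k$, such that
\begin{align*}
\Big\|\big[\langle\p_i-\bmu,\p_l-\bmu\rangle\big]_{i,l\in I}-s\Id\Big\|\le\Delta .
\end{align*}
The compact set of all points $\bmu$ that occur in an explanation is denoted $\mathcal M(k,s,\Delta)$.
\end{definition}

We apply this definition to $\p_i=\tilde\y_i\tilde\y_i^\tp$. Let $\hat\tau$ be a median of the numbers $\|\tilde\y_i\|^2$, and set
\begin{align*}
\gamma\triangleq\frac1{\sqrt N}+\frac{\sqrt n}N,\qquad \bar k\triangleq k+\lfloor\sqrt\gamma\,n\rfloor .
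\end{align*}
Then $\gamma\to0$, and $\bar k<n/2$ for large $n$. Let $\hat\Delta$ be the least $\Delta\ge\gamma^{1/4}\hat\tau^2$ for which $\mathcal M(\bar k,\hat\tau^2,\Delta)$ is not empty. Our estimator is
\begin{align}
\label{eq:estimator}
\Chat\triangleq\text{the center of the smallest ball containing }\mathcal M(\bar k,\hat\tau^2,\hat\Delta).
\end{align}
It uses $k$ and involves a search over subsets.

\section{Main Result}
\label{sec:main}

\begin{theorem}[Minimax risk]
\label{thm:main}
Let Assumption~\ref{as:growth} hold.
\begin{enumerate}
\item[(i)] Uniformly over all $\C$ and all entry distributions satisfying Assumption~\ref{as:data},
\begin{align*}
\mathcal R(\Chat,\C)\le\rho(\eps)+o(1).
\end{align*}
\item[(ii)] Suppose also that the data are Gaussian, $n/N\to\infty$ and $\eps>0$. Fix $\eta\in(0,1)$ and any sequence of positive definite matrices $\C_0$ with $\|\C_0\|\le K\tr\C_0/N$. Then
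\begin{align*}
\inf_{\hat\C}\ \sup_{(1-\eta)\C_0\preceq\C\preceq(1+\eta)\C_0}\mathcal R(\hat\C,\C)\longrightarrow\rho(\eps),
\end{align*}
where the infimum is over all estimators, including randomized ones.
\end{enumerate}
\end{theorem}

Let $\mathcal R^\star_n$ be the minimax risk for Gaussian data over all $\C$ allowed by Assumption~\ref{as:data}. Under the conditions of (ii), the theorem gives $\mathcal R^\star_n\to\rho(\eps)$. It also shows that knowing $\C$ in advance within a factor $1\pm\eta$ does not reduce the constant.

\begin{remark}[Range of sample sizes]
Neither end of the range $N\ll n\ll N^2$ can be removed. If $n\ll N$, the zero matrix has risk at most $Kn/N\to0$. If $n\gg N^2$, the usual two-point argument applies (see, e.g., \cite{CGR}). An adversary can hide a small fixed relative change in the top eigenvalue of $\C$, so the risk is at least of order $n/N^2\to\infty$.
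\end{remark}

In the regime of \cite{MCM}, the upper bound remains valid, and it is sharp in the limit of small $N/n$.

\begin{corollary}[Proportional regime]
\label{cor:prop}
Fix $\eps\in(0,1/2)$. There is a function $\omega$, with $\omega(c)\to0$ as $c\to0$, such that $N/n\to c\in(0,\infty)$ and $k/n\to\eps$ imply
\begin{align*}
\rho(\eps)-\omega(c)\le\liminf_n\mathcal R^\star_n\le\limsup_n\mathcal R^\star_n\le\rho(\eps).
\end{align*}
\end{corollary}

The function $\rho$ enters the upper bound through the following deterministic result, which holds in every dimension.

\begin{theorem}[Radius of the set of explanations]
\label{thm:radius}
In the setting of Definition~\ref{def:expl}, let $s>0$ and $\delta\ge0$. For every integer $L\ge2$, the set $\mathcal M(k,s,\delta s)$ lies in a ball of squared radius
\begin{align*}
\frac L{L-1}\left(1+\frac{5\cdot2^L\delta}{\sqrt{1-2k/n}}\right)\rho\!\left(\frac kn\right)\frac sn .
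\end{align*}
\end{theorem}

The next two sections describe, informally, the contaminations that produce the two branches of $\rho$. They are constructed rigorously in Appendix~\ref{app:main}.

\section{Moderate Contamination Scenario}
\label{sec:moderate}

Write $\Sm_A$ for the SCM of the observations indexed by $A$. Let $I$ be the $m=n-k$ legitimate indices and $O$ the outlying ones, and measure distances in units of $\tau$. The oracle error $\Sm_I-\C$ has length about $1/\sqrt m$. If the outliers are to pass for legitimate samples, $\Sm_O-\Sm_I$ must have length about $\sqrt{1/k+1/m}$. The adversary can still choose its direction, and aligns it with $\Sm_I-\C$. The error of the full SCM then has length
\begin{align*}
\frac1{\sqrt m}+\frac kn\sqrt{\frac1k+\frac1m}=\frac{1+\sqrt{k/n}}{\sqrt m},
\end{align*}
which is the first branch of \eqref{eq:rho}. Under a suitable prior on $\C$, the contaminated sample can be given exactly the law of a clean one. The observations then carry no information on which of them are outliers.

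For small $\eps$, it is enough to force the outliers to behave in this way. For $S\subset\{1,\ldots,n\}$, let $\bm\Pi_S=\Id-\one\one^\tp/|S|$ act on $\mathbb R^S$, and define
\begin{align*}
\mathbf E_S\triangleq\bm\Pi_S\Big(\big[(\tilde\y_i^\tp\tilde\y_l)^2\big]_{i,l\in S}-\hat\tau^2\Id\Big)\bm\Pi_S .
\end{align*}
Start from $S=\{1,\ldots,n\}$. While $\|\mathbf E_S\|>\gamma^{1/8}\hat\tau^2$, take a unit eigenvector $v$ of $\mathbf E_S$ for an eigenvalue of largest absolute value, and delete from $S$ one index, chosen equal to $i$ with probability $v_i^2$. Let $\Chat^{\rm f}$ be the SCM of the remaining observations. The procedure needs at most $n$ eigendecompositions of size at most $n$, and it uses neither $k$ nor $K$. Spectral filtering is due to \cite{DKKLMS}, and a version acting on Gram matrices appears in \cite{CHLLN}. The new point is that the rule above attains the optimal constant.

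\begin{theorem}[Polynomial-time estimator]
\label{thm:filter}
Let Assumptions~\ref{as:data}--\ref{as:growth} hold with $\eps\le1/9$. For every $\beta>0$, uniformly in $\C$, the entry distributions and the adversary,
\begin{align*}
\Pr\Big[\frac n{\tau^2}\|\Chat^{\rm f}-\C\|_\F^2>\rho(\eps)+\beta\Big]\longrightarrow0 .
\end{align*}
\end{theorem}

Since $\rho(0)=1$, the filter is asymptotically as accurate as the SCM on clean data.

\section{Heavy Contamination Scenario}
\label{sec:heavy}

The adversary has a second option. It can select a group of $xn$ legitimate samples and spend $xn$ outliers on a mirror group. The SCMs of the two groups lie symmetrically about that of the other $(1-2x)n$ observations. The groups are visibly incompatible, but nothing indicates which is legitimate. If the remaining $(\eps-x)n$ outliers are used as in Section~\ref{sec:moderate}, every estimator has limiting risk at least
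\begin{align}
\label{eq:mirror}
\psi(x)\triangleq\frac1{1-2x}\cdot\frac{1+\lambda}{1-\lambda},\qquad\lambda=\sqrt{\frac{\eps-x}{1-x}} .
\end{align}
The logarithmic derivative of $\psi$ at zero is $2-1/\sqrt\eps$, so a small mirror group helps the adversary exactly when $\eps>1/4$. In that range, the choice $x=1-1/(4\eps)$ gives $\lambda=1-2\eps$ and $\psi(x)=2(1-\eps)/(1-2\eps)$.

Many other configurations are possible, with several groups of unequal sizes and overlapping conflicts. Theorem~\ref{thm:radius} shows that none of them is asymptotically more harmful. Table~\ref{tab} lists some values of the optimal constant.

\begin{table}[h]
\centering
\caption{Limiting risks under the conditions of Theorem~\ref{thm:main}(ii)}
\label{tab}
\begin{tabular}{l|ccccc}
$\eps$ & $0.01$ & $0.05$ & $0.10$ & $0.25$ & $0.40$\\ \hline
Oracle, $1/(1-\eps)$ & $1.01$ & $1.05$ & $1.11$ & $1.33$ & $1.67$\\
Minimax, $\rho(\eps)$ & $1.22$ & $1.58$ & $1.92$ & $3$ & $6$
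\end{tabular}
\end{table}

\section{Discussion and Concluding Remarks}
\label{sec:conclusion}

The M-estimators analyzed in \cite{MCM} judge each observation by one quadratic form. In the Gaussian setting of Theorem~\ref{thm:main}(ii), with $\eps\le1/4$, our worst-case outliers cannot be recognized by this or any other statistic. They do harm because their joint contribution points along the sampling error of the legitimate data. The oracle is therefore too optimistic a benchmark when outliers may depend on the data, and $\rho(\eps)$ is the attainable one.

Several questions remain open. We have not found the exact risk at a fixed ratio $N/n=c>0$, where shrinkage \cite{LW} matters, nor when $n$ is proportional to $N^2$. We do not know whether $\rho(\eps)$ is attainable in polynomial time for every $\eps<1/2$. Our results are asymptotic and concern the Frobenius norm only. The corresponding constants for the spectral norm and for affine invariant losses require further study.

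\appendices

\section{Proof of Theorem~\ref{thm:radius}}
\label{app:radius}

Rescale so that $s=1$, assume that $\mathcal M=\mathcal M(k,1,\delta)$ is not empty, and put $m=n-k$ and $q=n-2k$. We reduce the problem to finitely many explanations, encode these in a graph, and read from the graph a weighted mean that is close to all their centers.

\subsection{Reduction to a graph}

Let $r_0$ be the radius of the smallest ball containing $\mathcal M$. Its center is a convex combination of points of $\mathcal M$ at distance $r_0$ from it. Hence some probability measure on $\mathcal M$ has variance $r_0^2$. The empirical variance of $L$ independent draws from this measure has expectation $(1-1/L)r_0^2$, and it is at most the squared radius of any ball containing the draws. (This is a standard core-set reduction; compare \cite{BC}.) It thus suffices to show that, for any explanations $(I_a,\bmu_a)$, $a=1,\ldots,L$, there is a point $\p$ with
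\begin{align}
\label{eq:goal}
\max_a\|\p-\bmu_a\|^2\le(1+\delta')\frac{\rho(k/n)}n,\qquad\delta'\triangleq5\cdot2^L\delta\sqrt{n/q}.
\end{align}

Define a graph on $V=\bigcup_aI_a$ by joining two indices when no $I_a$ contains both. Each $I_a$ is an independent set, that is, it contains no edge.

\begin{lemma}
\label{lem:glue}
For each $a$ there are real numbers $(\zeta_i)_{i\in V}$, zero on $I_a$, such that every vector $v$ supported on an independent set satisfies
\begin{align}
\label{eq:glue}
\Big\|\sum_iv_i(\p_i-\bmu_a)\Big\|^2\le(1+\delta')\sum_iv_i^2+2\Big(\sum_iv_i\Big)\Big(\sum_iv_i\zeta_i\Big).
\end{align}
\end{lemma}

\begin{proof}
Put $h_i^b=\frac12\|\p_i-\bmu_b\|^2$ and
\begin{align*}
G^b_{il}=\langle\p_i-\bmu_b,\p_l-\bmu_b\rangle=h_i^b+h_l^b-\tfrac12\|\p_i-\p_l\|^2 .
\end{align*}
Let $f$ be the restriction of $h^b-h^{b'}$ to $I_b\cap I_{b'}$, a set with at least $q$ elements. On this set, $G^b-G^{b'}=f\one^\tp+\one f^\tp$. The norm of this matrix is at most $2\delta$ and at least $\|f\|\|\one\|$. Thus $\|f\|\le2\delta/\sqrt q$.

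Partition $V$ into at most $2^L$ cells according to membership in the sets $I_b$. For each cell $T$ choose $b(T)$ with $T\subset I_{b(T)}$, taking $b(T)=a$ whenever possible. Set $\zeta_i=h_i^a-h_i^{b(T)}$ for $i\in T$. If two cells $T,T'$, possibly equal, lie in a common $I_b$, then for $i\in T$ and $l\in T'$,
\begin{align*}
G^a_{il}-1_{\{i=l\}}-\zeta_i-\zeta_l=\big(G^b_{il}-1_{\{i=l\}}\big)+\big(h_i^{b(T)}-h_i^b\big)+\big(h_l^{b(T')}-h_l^b\big).
\end{align*}
This $T\times T'$ block has norm at most $\delta+4\delta\sqrt{n/q}$. The matrix formed by these blocks, with zeros elsewhere, therefore has norm at most $\delta'$. If $v$ is supported on an independent set, then $v_iv_l=0$ outside these blocks, and \eqref{eq:glue} follows.
\end{proof}

From now on, we replace $n$ by $|V|$ and $k$ by $|V|-m$, keeping $m$ and $\delta'$. This does not increase the right side of \eqref{eq:goal}, because $\rho(k/n)/n=(1-k/n)\rho(k/n)/m$ and $x\mapsto(1-x)\rho(x)$ is increasing.

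\subsection{Decomposition of the graph}

Let every non-isolated vertex distribute one unit of mass among its neighbors, and let $r_i$ be the total mass received by $i$. Choose a distribution that minimizes $\sum_ir_i^2$. Each vertex then sends mass only to those of its neighbors at which $r$ is smallest, since otherwise a small transfer would decrease the sum. For $0\le z<1$ define
\begin{align*}
S_z=\{i:r_i\le z\},\qquad S=\{i:r_i<1\},\qquad n_*=\sum_{i\in S}(1-r_i),
\end{align*}
and write $\partial A$ for the set of vertices having a neighbor in $A$. Note that $S=S_z$ for $z$ close to one.

\begin{lemma}
\label{lem:graph}
The set $S$ is independent. Let $I$ be any independent set of size $m$, and put $O=V\setminus I$ and $t_z=r(O\cap S_z)$. Then
\begin{gather}
|I\cap\partial S_z|\le t_z,\qquad n-2t_z\ge n_*,\label{eq:graph1}\\
n-2k+2\sum_{i\in O\cap S}(1-r_i)\le n_* .\label{eq:graph2}
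\end{gather}
In particular, $n_*>0$.
\end{lemma}

\begin{proof}
Every vertex of $\partial S_z$ sends all its mass to $S_z$, and $S_z$ receives mass from no other vertex. Hence $|\partial S_z|=r(S_z)$. Every vertex of $A=S_z\cap\partial S_z$ sends all its mass to $A$. So $|A|\le r(A)\le z|A|$, and $A$ is empty. Thus $S$ is independent and disjoint from $\partial S$, and $n_*=|S|-|\partial S|$.

The vertices of $I\cap\partial S_z$ send all their mass to $O\cap S_z$, which proves the first part of \eqref{eq:graph1}. The second part follows from $t_z\le r(S)=|\partial S|$ and $n\ge|S|+|\partial S|$.

Let $W=V\setminus(S\cup\partial S)$. A vertex of $W$ has no neighbor in $S$ and receives nothing from $\partial S$. Hence $I\cap W$ receives mass only from $O\cap W$. Since $r\ge1$ on $W$, we get $|I\cap W|\le|O\cap W|$. Counting separately in $S$, $\partial S$ and $W$,
\begin{align*}
n-2k=|I|-|O|&\le\big(|S|-2|O\cap S|\big)+\big(2|I\cap\partial S|-|\partial S|\big)\\
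&\le n_*-2|O\cap S|+2r(O\cap S),
\end{align*}
which is \eqref{eq:graph2}.
\end{proof}

\subsection{A scalar inequality}

For $\kappa\ge0$ and $m'>0$, let $\Phi(\kappa,m')=(\sqrt{m'+\kappa}+\sqrt\kappa)^2/m'$. This function is nonincreasing in $m'$. Put $R=\rho(k/n)/n$.

\begin{lemma}
\label{lem:scalar}
For $0\le t\le\kappa\le k$,
\begin{align*}
\Phi(\kappa,m-t)\le R(n-2k+2\kappa)+\frac{2t}{n-2t}.
\end{align*}
\end{lemma}

\begin{proof}
By homogeneity we take $n=1$ and $k=\eps$. The case $\eps=0$ is trivial.

Suppose $\eps\ge1/4$. Put $D=1-2\eps$, $y=1-2t$ and $w=D+2\kappa\le1$. The Cauchy--Schwarz inequality gives
\begin{align*}
\Phi(\kappa,m-t)=\frac{(\sqrt{w+y}+\sqrt{w-D})^2}{y+D}\le\frac{w+y}y+\frac{w-D}D=\frac wy+\frac wD .
\end{align*}
The last expression is at most $(1+1/D)w+2t/y$, and $1+1/D=\rho(\eps)$.

Suppose $\eps\le1/4$, and put $\alpha=\sqrt\eps\le1/2$. From $(X+Y)^2\le(1+\alpha)X^2+(1+1/\alpha)Y^2$ we obtain
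\begin{align*}
\Phi(\kappa,m-t)\le1+\alpha+\frac{(1+\alpha)^2\kappa}{\alpha(m-t)} .
\end{align*}
This bound and the claimed one are both affine in $\kappa$, so it suffices to compare them at $\kappa=0$ and $\kappa=\eps$. At $\kappa=0$ we need $1+\alpha\le\rho(\eps)(1-2\alpha^2)$, which is equivalent to $\alpha\le1/2$. At $\kappa=\eps$ the displayed bound equals $\rho(\eps)+\alpha\rho(\eps)t/(m-t)$. Since $\alpha\rho(\eps)\le3/2\le2m$, we have
\begin{align*}
\alpha\rho(\eps)(1-2t)\le2m(1-2t)\le2(m-t),
\end{align*}
as required.
\end{proof}

\subsection{Construction of the center}

Put $u=Rn_*$, and define
\begin{align*}
\theta(z)=\frac{1-z}{1+z/u},\qquad\theta_i=\theta(r_i)\ \ (i\in S),\qquad\Theta=\sum_{i\in S}\theta_i,\qquad\p=\frac1\Theta\sum_{i\in S}\theta_i\p_i .
\end{align*}
The weights depend only on the graph and on $k$. Fix $a$, let $I=I_a$ and $O=V\setminus I$, and take $\zeta$ from Lemma~\ref{lem:glue}.

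We first bound $\zeta(S_z)=\zeta(O\cap S_z)$. Let $\kappa_z=|O\cap S_z|$ and $m'=|I\setminus\partial S_z|$, so that $m'\ge m-t_z>0$. Suppose $\kappa_z>0$, and let $\beta$ be the positive root of $m'\beta^2=\kappa_z(1+2\beta)$. Then
\begin{align*}
1+2\beta=\Phi(\kappa_z,m'),\qquad\kappa_z+m'\beta^2=2\beta(m'\beta-\kappa_z)>0 .
\end{align*}
The vector $v=\one_{O\cap S_z}-\beta\one_{I\setminus\partial S_z}$ is supported on an independent set. Thus \eqref{eq:glue} gives
\begin{align*}
0\le(1+\delta')(\kappa_z+m'\beta^2)-2(m'\beta-\kappa_z)\zeta(S_z),
\end{align*}
that is, $\zeta(S_z)\le(1+\delta')\beta$. The resulting bound $2\zeta(S_z)\le(1+\delta')(\Phi(\kappa_z,m-t_z)-1)$ also holds when $\kappa_z=0$. By Lemma~\ref{lem:scalar} and \eqref{eq:graph1},
\begin{align}
\label{eq:zeta}
2\zeta(S_z)\le(1+\delta')\big[R\,(n-2k+2\kappa_z+2t_z/u)-1\big].
\end{align}

The measure $-\theta'(z)\,dz$ is a probability measure on $[0,1)$, and it gives mass $\theta_i$ to $\{z:i\in S_z\}$. Integrate \eqref{eq:zeta} against it. Using $\theta_i(1+r_i/u)=1-r_i$ and then \eqref{eq:graph2}, we find
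\begin{align*}
2\sum_{i\in S}\theta_i\zeta_i\le(1+\delta')\Big[R\Big(n-2k+2\sum_{i\in O\cap S}(1-r_i)\Big)-1\Big]\le(1+\delta')(u-1).
\end{align*}
Let $g=\sum_{i\in S}\theta_i(1-\theta_i)\ge0$. Since $S$ is independent, \eqref{eq:glue} with $v_i=\theta_i$ yields
\begin{align*}
\Theta^2\|\p-\bmu_a\|^2\le(1+\delta')(u\Theta-g).
\end{align*}
Finally, $r_i\le1-\theta_i$ implies $u(1-r_i)=\theta_i(u+r_i)\le u\theta_i+\theta_i(1-\theta_i)$. Summing gives $un_*\le u\Theta+g$, and therefore
\begin{align*}
u\Theta-g\le\frac{u^2\Theta^2}{u\Theta+g}\le\frac{u\Theta^2}{n_*}=R\Theta^2 .
\end{align*}
This proves \eqref{eq:goal} and Theorem~\ref{thm:radius}.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:prop}}
\label{app:main}

\subsection{Upper bound}

At least $n/2-k$ unreplaced samples satisfy $\|\y_i\|^2\ge\hat\tau$, and at least as many satisfy $\|\y_i\|^2\le\hat\tau$. Hence
\begin{align*}
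|\hat\tau-\tau|\le\frac1{n/2-k}\sum_{i=1}^n\big|\|\y_i\|^2-\tau\big| ,
\end{align*}
and Lemma~\ref{lem:orth} gives $\E|\hat\tau^2-\tau^2|=O(\tau^2/\sqrt N)$. With $\Gam$ and $J$ as in that lemma, let
\begin{align*}
\Delta^*=\|\Gam_{JJ}-\tau^2\Id\|+|\hat\tau^2-\tau^2|,\qquad\text{so that}\quad\E\Delta^*=O(\sqrt\gamma\,\tau^2).
\end{align*}
At least $n-\bar k$ indices of $J$ are unreplaced, so $\C\in\mathcal M(\bar k,\hat\tau^2,\Delta^*)$. By Markov's inequality, the event
\begin{align}
\label{eq:event}
\mathcal E=\{\Delta^*\le\gamma^{1/4}\hat\tau^2\}
\end{align}
has probability $1-O(\gamma^{1/4})$.

On $\mathcal E$ we have $\hat\tau^2=(1+O(\gamma^{1/4}))\tau^2$ and $\hat\Delta=\gamma^{1/4}\hat\tau^2$, and the ball in \eqref{eq:estimator} contains $\C$. Apply Theorem~\ref{thm:radius} with $L\to\infty$ chosen so that $2^L\gamma^{1/4}\to0$. Since $\rho$ is continuous, $\|\Chat-\C\|_\F^2\le(\rho(\eps)+o(1))\tau^2/n$ on $\mathcal E$.

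Off $\mathcal E$ we have $\hat\Delta\le\Delta^*$. For any two explanations $(I,\bmu)$ and $(I',\bmu')$ with tolerance $\Delta^*$, both $\bmu$ and $\bmu'$ are within squared distance $(\hat\tau^2+\Delta^*)/(n-2\bar k)$ of the mean of $(\p_i)_{i\in I\cap I'}$. As $\Chat$ lies in the convex hull of such points,
\begin{align*}
\|\Chat-\C\|_\F^2\le\frac{4(\tau^2+2\Delta^*)}{n-2\bar k}.
\end{align*}
The expectation of this bound over the complement of $\mathcal E$ is $o(\tau^2/n)$. All estimates are uniform, which proves (i). Applying (i) with $K(1+\eta)/(1-\eta)$ in place of $K$ gives the upper bound in (ii).

\subsection{A prior and a worst-case adversary}

We now work under the conditions of (ii). Let $\mathcal W(d)$ be the law of $\mathbf{XX}^\tp$, where $\mathbf X$ is an $N\times d$ standard Gaussian matrix. Let $\mathcal T(d,l)$ be the law of $\Hm^{-1/2}\mathbf X'$, where $\Hm\sim\mathcal W(d)$ and $\mathbf X'$ is an independent $N\times l$ standard Gaussian matrix. For random matrices, we write $\mathbf A\approx\mathbf B$ if $\|\mathbf A-\mathbf B\|_\F=o(N/\sqrt n)$ in $L^p$ for every fixed $p<\infty$.

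Set $\nu=\lceil\sqrt{Nn}\rceil$, so that $N\ll\nu\ll n$, and use the prior
\begin{align*}
\C=\C_0^{1/2}\Sig\C_0^{1/2},\qquad\nu\Sig^{-1}\sim\mathcal W(\nu).
\end{align*}
We work with the vectors $\w_i=\C_0^{-1/2}\tilde\y_i$. A family of vectors is said to have the \emph{clean law} if it is distributed as independent $\mathcal N(0,\Sig)$ samples, averaged over the prior. For an index set $A$, let $\w_A$ be the matrix with columns $\w_i$, $i\in A$, and put
\begin{align*}
\Sm_A=\frac{\w_A\w_A^\tp}{|A|},\qquad\Ps_A=\nu\Id+\w_A\w_A^\tp,\qquad d_A=\nu+|A| .
\end{align*}
Multiplying the Wishart density by the Gaussian likelihood gives the usual conjugacy property (a), from which (b) follows.
\begin{enumerate}
\item[(a)] If $A$ indexes legitimate samples, then $\Ps_A^{1/2}\Sig^{-1}\Ps_A^{1/2}$ has law $\mathcal W(d_A)$ and is independent of $\w_A$.
\item[(b)] For disjoint $A,A'$, the family $\w_{A\cup A'}$ has the clean law if and only if $\w_A$ has the clean law and $\Ps_A^{-1/2}\w_{A'}$ is independent of $\w_A$, with law $\mathcal T(d_A,|A'|)$.
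\end{enumerate}

Let $x=\max\{0,1-1/(4\eps)\}$, which is less than $\eps$, and let $j=\lfloor xn\rfloor$ and $m=n-k$. Partition the indices into fixed sets $I_0,P,O,Q$ of sizes $m-j$, $j$, $k-j$, $j$. Put $I=I_0\cup P$ and $B=I_0\cup O$. The samples in $I$ are legitimate, and those in $O\cup Q$ are outliers. If $j=0$, everything concerning $P$ and $Q$ is omitted. Each nonempty set has size of order $n$. The conditional draws below use fresh randomness and the couplings of Lemma~\ref{lem:couple}.

\subsubsection*{Outliers in $O$}
Compute $\Hm=\Ps_I^{1/2}\Sig^{-1}\Ps_I^{1/2}$. Draw a GOE matrix $\G_1$ given $\Hm$, then draw $\T_1\sim\mathcal T(d_I,k-j)$ given $\G_1$. Set $\w_O=\Ps_I^{1/2}\T_1$. By (a), $\T_1$ is independent of $\w_I$. By (b), the family $\w_{I\cup O}$ has exactly the clean law.

\subsubsection*{Outliers in $Q$}
Since $I\cup O=B\cup P$, property (b) shows that $\T_+=\Ps_B^{-1/2}\w_P$ has law $\mathcal T(d_B,j)$ and is independent of $\w_B$. Draw a GOE matrix $\G_2$ given $\T_+$. Draw $\T_-$ from the same coupling, conditionally on the GOE matrix being $-\G_2$. Set $\w_Q=\Ps_B^{1/2}\T_-$. The GOE law is symmetric, so the pair $(\T_+,\T_-)$ is exchangeable. It is also independent of $\w_B$.

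\subsubsection*{Relabeling}
The law of $(\w_1,\ldots,\w_n)$ is now invariant under the group generated by the permutations of $B$ and the exchange of the blocks $P$ and $Q$. The observation $\mathcal Y$ is this array, relabeled by an independent uniform element of the group. This defines an admissible adversary: it draws the relabeling first, and then replaces the $k$ corresponding samples. By invariance, the relabeling is independent of $\mathcal Y$. Consequently,
\begin{align}
\label{eq:sym}
\E[\Sm_O\mid\mathcal Y]=\E[\Sm_{I_0}\mid\mathcal Y]=\Sm_B,\qquad\E[\Sm_P\mid\mathcal Y]=\tfrac12(\Sm_P+\Sm_Q).
\end{align}

\subsection{The Bayes risk}

For $A\in\{I,B\}$, the family $\w_A$ has the clean law. So \eqref{eq:wishart} below gives $\|\Sm_A-\Id\|=O(\sqrt{N/\nu})$ in every $L^p$. Hence $\|\Ps_A/d_A-\Id\|\to0$ in every $L^p$. Moreover,
\begin{align*}
\Ps_A/d_A-\Sm_A=\frac\nu{d_A}(\Id-\Sm_A)\approx0,
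\end{align*}
since its Frobenius norm is $O(N\sqrt\nu/n)$. A GOE matrix has Frobenius norm $O(N)$ in every $L^p$. Multiplying the relations of Lemma~\ref{lem:couple} on both sides by $(\Ps_A/d_A)^{1/2}$, we therefore obtain
\begin{align*}
\Sig\approx\Sm_I-\frac{\G_1}{\sqrt m},\qquad
\Sm_O\approx\Sm_I+\sqrt{\frac1{k-j}+\frac1m}\,\G_1,\qquad
\tfrac12(\Sm_P+\Sm_Q)\approx\Sm_B .
\end{align*}
Let $\lambda=\sqrt{(k-j)/(n-j)}$. Eliminating $\G_1$ gives $\Sig\approx(1+\lambda)\Sm_I-\lambda\Sm_O$. The right side is an affine combination of $\Sm_{I_0}$, $\Sm_P$ and $\Sm_O$, so \eqref{eq:sym} gives $\E[\Sig\mid\mathcal Y]\approx\Sm_B$. Thus
\begin{align}
\label{eq:resid}
\Sig-\E[\Sig\mid\mathcal Y]\approx\sum_{i\in I\cup O}c_i\w_i\w_i^\tp,\qquad
c=\frac{1+\lambda}m\one_I-\frac\lambda{k-j}\one_O-\frac1{n-2j}\one_B .
\end{align}
The coefficients $c_i$ sum to zero. Using $m=(1-\lambda^2)(n-j)$,
\begin{align*}
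\|c\|^2=\frac{(1+\lambda)^2}m+\frac1{n-j}-\frac1{n-2j}+\frac{2(1+\lambda)j}{m(n-2j)}=\frac1{n-2j}\cdot\frac{1+\lambda}{1-\lambda}.
\end{align*}
Hence $n\|c\|^2\to\psi(x)=\rho(\eps)$, with $\psi$ as in \eqref{eq:mirror}.

Put $\tau_0=\tr\C_0$. A centered Gaussian vector of covariance $\C$ satisfies $\E\|\y\y^\tp-\C\|_\F^2=(\tr\C)^2+\tr\C^2$. Because $\w_{I\cup O}$ has the clean law and $\sum_ic_i=0$,
\begin{align*}
\E\Big\|\C_0^{1/2}\Big(\sum_ic_i\w_i\w_i^\tp\Big)\C_0^{1/2}\Big\|_\F^2=\|c\|^2\,\E\big[(\tr\C)^2+\tr\C^2\big]=(\rho(\eps)+o(1))\frac{\tau_0^2}n .
\end{align*}
After multiplication by $\C_0^{1/2}$ on both sides, the error in \eqref{eq:resid} is $o(\|\C_0\|N/\sqrt n)=o(\tau_0/\sqrt n)$ in $L^2$. The posterior mean minimizes the Bayes risk, so every estimator satisfies
\begin{align}
\label{eq:bayes}
\E\|\hat\C-\C\|_\F^2\ge(\rho(\eps)-o(1))\,\tau_0^2/n .
\end{align}

It remains to restrict the prior. Fix $\eta'\in(0,\eta]$, and let $\mathcal C$ be the convex set of matrices between $(1-\eta')\C_0$ and $(1+\eta')\C_0$. Projecting an estimator onto $\mathcal C$ does not increase its loss at any $\C\in\mathcal C$, so we may assume $\hat\C\in\mathcal C$. The tail bounds in Appendix~\ref{app:rmt} give $\Pr[\C\notin\mathcal C]\le e^{-b\nu}$ for some $b>0$ and all large $n$. By Cauchy--Schwarz, this event contributes $O(N\|\C_0\|^2e^{-b\nu/2})=o(\tau_0^2/n)$ to \eqref{eq:bayes}. Therefore
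\begin{align*}
\sup_{\C\in\mathcal C}\mathcal R(\hat\C,\C)\ge\frac{\rho(\eps)-o(1)}{(1+\eta')^2},
\end{align*}
uniformly in $\hat\C$. Letting $\eta'\to0$ completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:prop}}

The upper bound is Theorem~\ref{thm:main}(i). Suppose that the lower bound fails. There is then $\beta>0$ such that, for arbitrarily small $c$, some sequence with $N/n\to c$ has $\liminf_n\mathcal R_n^\star<\rho(\eps)-\beta$. Selecting one sufficiently large term from each such sequence gives a sequence with $N\ll n\ll N^2$, $k/n\to\eps$ and $\mathcal R_n^\star<\rho(\eps)-\beta$. This contradicts Theorem~\ref{thm:main}(ii) with $\C_0=\Id$ and $\eta=1/2$.

\section{Proof of Theorem~\ref{thm:filter}}
\label{app:filter}

Condition on data in the event \eqref{eq:event}, and rescale so that $\hat\tau=1$. Put $\delta=\gamma^{1/4}$, so that the threshold of the filter is $\sqrt\delta$. There is a set $I$ of $n-\bar k$ indices such that $(I,\C)$ is an explanation with $s=1$ and tolerance $\delta$. For the current set $S$, write
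\begin{align*}
a=|S\cap I|,\qquad b=|S\setminus I|,\qquad e=\frac b{a+b}.
\end{align*}

\subsubsection*{One deletion}
Let $\mathcal H$ be the space of vectors supported on $S\cap I$ with zero sum. For $u\in\mathcal H$ we have $|u^\tp\mathbf E_Su|\le\delta\|u\|^2$. In particular, the filter stops if $b=0$. Suppose that it does not stop, and let $\Lambda=\|\mathbf E_S\|>\sqrt\delta$. For one choice of sign, $\Lambda\Id\pm\mathbf E_S\succeq2\Lambda vv^\tp$. Testing this on the projection $u$ of $v$ onto $\mathcal H$ gives
\begin{align*}
2\Lambda\|u\|^4\le(\Lambda+\delta)\|u\|^2,\qquad\text{so that}\quad\|u\|^2\le\tfrac12(1+\sqrt\delta).
\end{align*}
The vector $v-u$ has zero sum and is constant on $S\cap I$. By Cauchy--Schwarz, at most a fraction $e$ of its squared norm lies on $S\cap I$. The probability of deleting an index of $I$ is thus at most
\begin{align*}
\|u\|^2+e(1-\|u\|^2)\le\tfrac12(1+e+\sqrt\delta).
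\end{align*}
For large $n$, this is below $4/7$ whenever $e\le1/8$.

\subsubsection*{All deletions}
Stop the process when it ends or when $e$ first exceeds $1/8$. By Azuma's inequality, with probability tending to one, the following holds at all times up to stopping: if $j$ indices outside $I$ have been deleted, then at most $\frac43j+n^{2/3}$ indices of $I$ have been deleted. On this event,
\begin{align*}
a\ge n-\bar k-\tfrac43j-n^{2/3},\qquad b=\bar k-j .
\end{align*}
These bounds give $e\le\eps+o(1)<1/8$, so they remain valid until the filter ends.

\subsubsection*{The output}
The vector $\one_S/(a+b)-\one_{S\cap I}/a$ has zero sum and squared norm $e/a$. At termination, the stopping rule and the definition of an explanation therefore give
\begin{align*}
\|\Chat^{\rm f}-\Sm_{S\cap I}\|_\F^2\le(1+\sqrt\delta)\frac ea,\qquad\|\Sm_{S\cap I}-\C\|_\F^2\le\frac{1+\delta}a,
\end{align*}
where $\Sm_{S\cap I}$ is the SCM of the observations in $S\cap I$. Hence
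\begin{align*}
\|\Chat^{\rm f}-\C\|_\F^2\le(1+\sqrt\delta)f(a,b),\qquad f(a,b)\triangleq\frac1a\Big(1+\sqrt{\frac b{a+b}}\Big)^2 .
\end{align*}
The function $f$ is continuous, decreasing in $a$ and homogeneous of degree $-1$. Thus
\begin{align*}
nf(a,b)\le\max_{0\le t\le\eps}f(1-\eps-\tfrac43t,\ \eps-t)+o(1).
\end{align*}
Along this segment, $\alpha=\sqrt{b/(a+b)}$ is at most $1/3$, and the derivative of $\log f$ in $t$ has the sign of
\begin{align*}
\tfrac43(\alpha+\alpha^2-\alpha^3)-(1-\alpha)(1-\alpha^2).
\end{align*}
This expression increases on $[0,1/3]$ and equals $-4/81$ at $\alpha=1/3$. The maximum is therefore $f(1-\eps,\eps)=\rho(\eps)$. Since $\hat\tau/\tau\to1$ on the event \eqref{eq:event}, the theorem follows.

\section{Random Matrix Results}
\label{app:rmt}

For an $n\times n$ matrix $\mathbf A$, put $\|\mathbf A\|_\square=\max_{u,v\in[-1,1]^n}|u^\tp\mathbf Av|$. Grothendieck's theorem \cite{Pisier} provides probability vectors $\pi,\pi'$ such that, for all $u,v\in\mathbb R^n$,
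\begin{align}
\label{eq:groth}
|u^\tp\mathbf Av|\le2\|\mathbf A\|_\square\Big(\sum_i\pi_iu_i^2\Big)^{1/2}\Big(\sum_i\pi_i'v_i^2\Big)^{1/2}.
\end{align}
We use it, as in \cite{LLV}, to obtain a spectral norm bound after removing few indices.

\begin{lemma}[Near orthogonality]
\label{lem:orth}
Let Assumptions~\ref{as:data}--\ref{as:growth} hold, and put $\Z_i=\y_i\y_i^\tp-\C$ and $\Gam=[\langle\Z_i,\Z_l\rangle]_{i,l\le n}$. Then
\begin{align*}
\E(\|\y_i\|^2-\tau)^2=O(\tau^2/N),\qquad\E\|\Gam-\tau^2\Id\|_\square=O(\gamma n\tau^2).
\end{align*}
Moreover, there is a random set $J$ with $|J|\ge(1-\sqrt\gamma)n$ whose principal submatrix satisfies $\E\|\Gam_{JJ}-\tau^2\Id\|=O(\sqrt\gamma\,\tau^2)$. The constants depend only on $K$.
\end{lemma}

\begin{proof}
Expanding the square shows that ${\rm Var}(\x_i^\tp\mathbf A\x_i)\le K\|\mathbf A\|_\F^2$ for symmetric $\mathbf A$. Hence
\begin{align}
\label{eq:weak}
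\E\langle\Z_i,\mathbf B\rangle^2\le\sigma^2\|\mathbf B\|_\F^2,\qquad\sigma\triangleq\sqrt K\|\C\|=O(\tau/N).
\end{align}
Taking $\mathbf B=\Id$ proves the first claim. Since $\|\Z_i\|_\F^2=\|\y_i\|^4-2\y_i^\tp\C\y_i+\tr\C^2$ and $\tr\C^2\le K\tau^2/N$, it follows that $\E|\Gam_{ii}-\tau^2|=O(\tau^2/\sqrt N)$.

Let $\Gam^\circ$ be $\Gam$ with its diagonal set to zero, and let $g=\E\|\Gam^\circ\|_\square<\infty$. Averaging over a uniformly random subset $A$ of the indices gives $g\le4\max_A\E\|\Gam_{AA^c}\|_\square$, where $\Gam_{AA^c}$ keeps only the entries in $A\times A^c$. For $v\in[-1,1]^{A^c}$ put $\mathbf B_v=\sum_{l\notin A}v_l\Z_l$. Then
\begin{align*}
\|\Gam_{AA^c}\|_\square=\max_v\sum_{i\in A}|\langle\Z_i,\mathbf B_v\rangle|,\qquad\|\mathbf B_v\|_\F^2\le\|\Gam\|_\square .
\end{align*}
Condition on the samples outside $A$. Bound the conditional mean of each summand by \eqref{eq:weak}, and apply symmetrization and the contraction principle \cite{LT} to the centered sum. With independent random signs $\xi_i$, this gives
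\begin{align*}
\E\|\Gam_{AA^c}\|_\square\le n\sigma\,\E\|\Gam\|_\square^{1/2}+4\,\E\max_v\Big|\Big\langle\sum_{i\in A}\xi_i\Z_i,\mathbf B_v\Big\rangle\Big| .
\end{align*}
The last maximum equals $\sum_{l\notin A}|\langle\sum_{i\in A}\xi_i\Z_i,\Z_l\rangle|$, whose expectation is $O(n\sigma\sqrt n\,\tau)$ by \eqref{eq:weak}. Thus $g=O(n\sigma\sqrt{n\tau^2+g})$. As $n\ll N^2$, we conclude that $g=O(n\tau^2\sqrt n/N)$, which proves the second claim.

Apply \eqref{eq:groth} to $\Gam-\tau^2\Id$, and let $J=\{i:\pi_i+\pi'_i\le2/(\sqrt\gamma\,n)\}$. At most $\sqrt\gamma\,n$ indices lie outside $J$, and $\|\Gam_{JJ}-\tau^2\Id\|\le4\|\Gam-\tau^2\Id\|_\square/(\sqrt\gamma\,n)$.
\end{proof}

We next recall two Gaussian estimates. The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$ \cite{DS}. For $d\ge N+4$ and $t\ge1$, the inverse of the smallest one exceeds $te\sqrt d/(d-N+1)$ with probability at most $t^{-(d-N)}$ \cite{HMT}. Consequently, if $\Hm\sim\mathcal W(d)$ and $d/N\to\infty$, then
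\begin{align}
\label{eq:wishart}
\|(\Hm/d)^{\pm1}-\Id\|=O(\sqrt{N/d})\quad\text{in every }L^p .
\end{align}
A GOE matrix is symmetric, with independent centered Gaussian entries on and above the diagonal, of variance two on the diagonal and one elsewhere.

\begin{lemma}[Couplings]
\label{lem:couple}
Let $N\to\infty$ and $n/N\to\infty$, and let $d,l$ be of order $n$. With the notation of Appendix~\ref{app:main}, each of $\Hm\sim\mathcal W(d)$ and $\T\sim\mathcal T(d,l)$ can be coupled with a GOE matrix $\G$ so that, respectively,
\begin{align*}
(\Hm/d)^{\pm1}\approx\Id\pm\frac\G{\sqrt d},\qquad\frac dl\,\T\T^\tp\approx\Id+\sqrt{\frac1l+\frac1d}\;\G .
\end{align*}
\end{lemma}

\begin{proof}
The matrices $\sqrt{d/N}(\Hm/d-\Id)$ and $\G/\sqrt N$ are orthogonally invariant, and their spectral norms are bounded in every $L^p$. Both empirical spectral distributions converge in probability to the semicircle law on $[-2,2]$, by \cite{BY} and by Wigner's theorem. Their quadratic Wasserstein distance thus tends to zero in every $L^p$. Give the two matrices the same independent Haar eigenbasis, with eigenvalues in increasing order. Their difference then has Frobenius norm $o(\sqrt N)$ in every $L^p$, that is, $\Hm/d\approx\Id+\G/\sqrt d$.

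By \eqref{eq:wishart}, the first-order expansions of $(\Hm/d)^{-1}$ and $(\Hm/d)^{-1/2}$ at $\Id$ have remainders of spectral norm $O(N/n)$ in every $L^p$. Their Frobenius norms are $O(N^{3/2}/n)=o(N/\sqrt n)$. This proves the first assertion. For $\T=\Hm^{-1/2}\mathbf X'$, the same expansions give
\begin{align*}
\frac dl\,\T\T^\tp\approx\Id+\Big(\frac{\mathbf X'\mathbf X'^\tp}l-\Id\Big)-\Big(\frac\Hm d-\Id\Big).
\end{align*}
Couple the two Wishart matrices with independent GOE matrices $\G'$ and $\G''$. The matrix $\G'/\sqrt l-\G''/\sqrt d$ is $\sqrt{1/l+1/d}$ times a GOE matrix, which proves the second assertion.
\end{proof}

\end{document}
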